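# GaLore Needs Θ((m/r)^{1/3}) Gaussian Moments to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

GaLore trains a weight matrix inside the top-$r$ singular subspace of a stochastic gradient. He et al. (2025) showed that anisotropic noise can stall it, and that it converges under isotropic noise with an additional "leading property". We determine how far their positive result can be extended. For large $m\times m$ weights and rank ratio $\delta=r/m$, we construct noise that agrees with an i.i.d. Gaussian matrix in all joint moments up to order $4\delta^{-1/3}-5$, yet leaves GaLore stuck at a gradient whose norm is a dimension-free fraction of the noise level. This holds for every subspace optimizer and refresh period. The order is sharp: $30\delta^{-1/3}$ Gaussian moments guarantee convergence at rate $O(1/\sqrt T)$ with a constant batch size. We also settle the role of the leading property. It holds for Gaussian noise, fails for some isotropic noise, and is not needed for convergence.

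## 1 Introduction

GaLore (Zhao et al., 2024) saves memory in language model training by keeping optimizer states in a rank-$r$ subspace, which it periodically recomputes from the SVD of a stochastic gradient. Measurements suggest that most of this subspace is determined by sampling noise (Thomas, 2026). It therefore matters which noise distributions leave a useful part of the true gradient inside it.

He et al. (2025) treated two extremes. Their counterexample has noise supported on a single line in matrix space, and GaLore never reduces the gradient on it. Their constant-batch convergence theorem for GaLore assumes noise that is exactly invariant under left and right rotations. This paper locates a threshold between these extremes.

### 1.1 Open questions and main results

The two results suggest that GaLore fails because some directions carry more noise than others. The natural test of this explanation is the following question.

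> *Q1. Does GaLore converge if the noise has the same variance in every direction, or even the same first several moments as a Gaussian matrix?*

It does **not**. For large square matrices, three Gaussian moments are insufficient whenever $\delta<0.39$, five whenever $\delta<0.18$, and seven whenever $\delta<0.097$. No fixed number of moments suffices at every rank ratio.

> *Q2. How many Gaussian moments does GaLore need at rank ratio $\delta$?*

The answer is $\Theta(\delta^{-1/3})$, independently of the dimension. The exponent comes from the square-root edge of the Gaussian spectrum.

Finally, the isotropic theorem of He et al. assumes a *leading property* of singular vectors, which they support numerically for Gaussian noise.

> *Q3. Is the leading property true, and is isotropy sufficient without it?*

We answer all three questions through the *capture*: the expected fraction of the squared true gradient that the selected subspace retains.

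| Noise on large $m\times m$ matrices | Worst-case capture |
|---|---|
| Gaussian moments up to order $4\delta^{-1/3}-5$ | $0$ |
| Gaussian moments up to order $30\delta^{-1/3}$ | at least $\gamma(\delta)>0$ |
| Isotropic | between $r/(512m)$ and $(r+1)/(2m)$ |
| Gaussian | exactly $r/m$ |

**Contributions.**

- We construct nearly Gaussian noise that stalls GaLore (Theorem 1), which answers Q1.
- We show that the number of matched moments is optimal up to a constant factor (Theorem 2), which answers Q2.
- We prove convergence under isotropy alone, give isotropic noise without the leading property, and prove that property for Gaussian noise (Theorems 3 and 4). This answers Q3.

### 1.2 Related work

**Convergence of subspace methods.** The closest work is He et al. (2025), whose quadratic objective and frozen-row argument we adapt. Their diagonal counterexample has since been carried over to Fira (PreFira, 2026). Convergence can be obtained by changing the algorithm, for example through random subspaces (GoLore, He et al., 2025) or error feedback (Robert et al., 2024). We keep GaLore's subspace rule and vary the noise.

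**Moment matching.** The duality between moment-matching distributions and polynomial inequalities is standard in the study of bounded independence (Bazzi, 2009; Benjamini et al., 2012). Soloveychik et al. (2017) showed that limited independence reproduces the semicircle law. Jia and Vijayaraghavan (2026) built moment-matching instances for robust subspace recovery. Our instances must constrain the leading singular vectors of every sample.

**Singular vectors under Gaussian noise.** We use the tridiagonal models of Gaussian matrices (Dumitriu and Edelman, 2002) and the eigenvector moment flow (Bourgade and Yau, 2017). Li et al. (2026) prove an exact ordering of expected overlaps when the nonzero signal singular values are equal. For unequal ones, they identify monotonicity of cumulative overlaps as a sufficient condition. The proof of Theorem 4 establishes such monotonicity for every signal.

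### 1.3 Challenges in theoretical analysis

**Two exact requirements.** A permanent stall requires every noise sample to hide the gradient, while the moments must match exactly. A rare correcting event could release the algorithm. We instead modify a typical Gaussian sample without changing any invariant polynomial of low degree.

**No usable spectral gap.** Rank $r$ cuts through the bulk of the spectrum, and isotropic noise may have arbitrarily clustered singular values. Gap-based perturbation bounds therefore do not apply. We use polynomial tests and convexity.

## 2 Preliminaries and assumptions

**GaLore algorithm.** We minimize $f$ over one matrix $X\in\mathbb R^{m\times n}$, with $1\le r<m\le n$. Let $\Pi(M)$ be the projector onto the top $r$ left singular vectors of $M$. When the SVD is not unique, it is chosen uniformly at random.

At step $t$, the oracle returns $\nabla f(X^t)+E^t$. This is the whole mini-batch gradient. When $\tau$ divides $t$, GaLore sets $\Pi=\Pi(\nabla f(X^t)+E^t)$ and keeps it for $\tau$ steps. A *subspace optimizer* is any rule whose updates have columns in the range of $\Pi$. Our positive results use SGD:
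$$X^{t+1}=X^t-\eta\,\Pi(\nabla f(X^t)+E^t).$$

**Assumption 1 (Basic assumptions).** The function $f$ is $L$-smooth in the Frobenius norm, and $\Delta=f(X^0)-\inf f<\infty$. Each $E^t$ is drawn afresh from a law that may depend on $X^t$, with mean zero and $\mathbb E\|E^t\|_F^2\le\sigma^2$.

**Noise classes.** Throughout, $W$ has independent $\mathcal N(0,1/m)$ entries. We use three properties of a random matrix $E$.

- It is *$q$-Gaussian* if, for some $\nu\ge0$, we have $\mathbb E\,p(E)=\mathbb E\,p(\nu W)$ for every polynomial $p$ of degree at most $q$ in the entries. In particular, $2$-Gaussian means centered and white.
- It is *isotropic* if $O_1EO_2$ has the law of $E$ for all orthogonal $O_1,O_2$.
- It has *capture $\gamma$* if $\mathbb E\|\Pi(G+E)G\|_F^2\ge\gamma\|G\|_F^2$ for every fixed $G$.

## 3 Non-convergence of GaLore under nearly Gaussian noise

**Insight behind non-convergence.** After averaging over rotations that fix the signal, a polynomial of degree $2j+1$ sees only two things. These are a few power sums of the singular values and the first $j$ Lanczos steps from the signal directions.

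For Gaussian noise, those steps produce a path with weights close to one. Its norm is about $2\cos\frac{\pi}{j+2}$, whereas the full spectrum extends to $2$. The fraction of singular values between these two numbers is
$$\delta_j=\frac{2}{j+2}-\frac1\pi\sin\frac{2\pi}{j+2}\;>\;\frac{10}{(j+2)^3}.$$

**Counterexample.** We disconnect the path from the rest of the matrix, then adjust the rest to restore the power sums. Low-degree invariant polynomials do not change. However, the singular vectors above the norm of the path are now exactly orthogonal to the signal.

**Theorem 1 (Non-convergence with matching moments).** *Fix an integer $j\ge1$ and $0<\delta<\delta_j$. There are $c>0$ and $m_0$, depending only on $j$ and $\delta$, such that the following holds for all $m=n\ge m_0$ and $L,\sigma>0$. There exist a convex quadratic $f$, a point $X^0$, and a fixed, finitely supported, $(2j+1)$-Gaussian noise law satisfying Assumption 1, for which GaLore obeys*
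$$\|\nabla f(X^t)\|_F^2\ge c\,\sigma^2\qquad\text{for all }t\ge0.$$
*This holds with probability one, for every rank $r\le\delta m$, every period $\tau$ and every subspace optimizer.*

**Remark 1.** We have $\delta_1>0.39$, $\delta_2>0.18$ and $\delta_3>0.097$. For $\delta\le10/27$, taking $j+2=\lfloor(10/\delta)^{1/3}\rfloor$ matches at least $4\delta^{-1/3}-5$ moments.

**Remark 2.** The example of He et al. covers every rank $r<m$. Its noise covariance has rank one, and its squared gradient stalls below $2\sigma^2/(m(m-1))$. Here the covariance is a multiple of the identity, and the stall level does not shrink with $m$. GoLore converges on our instance by their theorem.

## 4 Conditions for GaLore to converge

**Positive capture implies convergence.** The following is a routine descent estimate.

**Proposition 1 (From capture to convergence).** *Suppose Assumption 1 holds and the noise has capture $\gamma>0$ at every point. Let $\tau$ divide $T$. GaLore with SGD and $\eta=1/(16L\tau)$ satisfies*
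$$\frac\tau T\sum_{k<T/\tau}\mathbb E\|\nabla f(X^{k\tau})\|_F^2\le\frac1\gamma\left(\frac{64L\Delta\tau}{T}+\frac{3\sigma^2}{\tau}\right).$$
*If the noise is isotropic and $\tau\ge m/r$, then $3\sigma^2$ can be replaced by $(r/m)\sigma^2$.*

**Enough moments imply positive capture.** A signal can only increase the Gaussian Lanczos weights in distribution. With enough matched moments, every direction must therefore have spectral mass near the top of the noise spectrum or beyond it.

**Theorem 2 (Convergence with matching moments).** *For each $\delta\in(0,1)$ there are $\gamma(\delta)>0$ and $m_0$ such that the following holds for $m=n\ge m_0$ and $\delta m\le r<m$. Every $q$-Gaussian noise with $q\ge30\delta^{-1/3}$ has capture $\gamma(\delta)$.*

**Remark 3.** For large $T$, take $\tau$ of order $\sqrt{\sigma^2T/(L\Delta)}$. Proposition 1 then gives the rate $O(\sqrt{L\Delta\sigma^2/T})$, with a constant depending only on $\delta$. Thus $\Theta(\delta^{-1/3})$ Gaussian moments are necessary and sufficient to guarantee convergence.

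## 5 GaLore under exact isotropy

Let $P_k$ project onto $k$ leading left singular vectors of $G$. The leading property, in the form used in the proof of He et al., states that
$$\mathbb E\operatorname{tr}\big(P_k\,\Pi(G+E)\big)\ge kr/m\qquad\text{for all }G,k,r.\tag{1}$$
Summation by parts shows that (1) implies capture $r/m$, which is their projection error bound.

**Theorem 3 (Isotropy alone).**

*(a) If $m=n$, every integrable isotropic noise has capture $r/(512m)$.*

*(b) For all $m\le n$, every isotropic noise has capture $1/(2mn)$.*

*(c) For every $\gamma>(r+1)/(2m)$, some bounded isotropic noise does not have capture $\gamma$.*

**Remark 4.** By (c), isotropy does not imply (1) when $r\ge2$. By (b), it still implies convergence for every matrix shape. For square matrices and large $T$, part (a) and $\tau$ of order $\sqrt{\delta\sigma^2T/(L\Delta)}$ give the rate $O(\sqrt{L\Delta\sigma^2/(\delta T)})$, where $\delta=r/m$. The bound of He et al. for momentum SGD assumes (1) and has $\delta^{7/2}$ in place of $\delta$.

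**Theorem 4 (The Gaussian leading property).** *For all $m\le n$ and $\nu>0$, the noise $\nu W$ satisfies (1).*

The resulting capture $r/m$ is attained when all singular values of $G$ are equal.

## 6 Conclusion and limitations

Equal noise variance in all directions does not make GaLore converge. The number of Gaussian moments needed for a guarantee grows as the cube root of the compression ratio.

Theorems 1 and 2 concern square matrices with $\delta$ fixed and $m$ large. Their constants are not optimized, and the noise in Theorem 1 comes from an existence argument. We do not claim that such noise occurs in training. Our convergence results use SGD inside the subspace. The sharp constant in Theorem 3(a) and a dimension-free version for rectangular matrices remain open.

## Appendix A. Theoretical proofs

### A.1 Notation and useful facts

We write $\|\cdot\|$ for the operator norm, $|x|$ for the length of a vector, and $s_1(M)\ge s_2(M)\ge\cdots$ for singular values. For a matrix $M$, set
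$$|M|=(MM^\top)^{1/2},\qquad \widehat M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}.$$
Given $j$, let $t_i=2\cos\frac{i\pi}{j+2}$ for $1\le i\le j+1$. The adjacency matrix of the path on $j+1$ vertices has norm $t_1$.

Let $\mu$ be the law of $t^2$ when $t$ is semicircular on $[-2,2]$. Substituting $t=2\cos\psi$ gives
$$\mu((t_1^2,4])=\frac4\pi\int_0^{\pi/(j+2)}\sin^2\psi\,d\psi=\delta_j.$$
The bound $\delta_j>10/(j+2)^3$ follows from $y-\sin y\ge\frac{y^3}{6}(1-\frac{y^2}{20})$ at $y=2\pi/(j+2)\le2\pi/3$.

"With high probability" means with probability tending to one as $m\to\infty$. We use the following classical facts.

**(F1) Gaussian spectra.** For square $W$, we have $m^{-1}\operatorname{tr}(WW^\top)^p\to\int z^p\,d\mu$ in $L^2$. An $a\times b$ matrix of independent $\mathcal N(0,1/m)$ entries has norm at most $(\sqrt a+\sqrt b+u)/\sqrt m$ with probability at least $1-e^{-u^2/2}$.

**(F2) Gaussian conditioning.** Reveal products $Wv$ and $W^\top u$ for adaptively chosen vectors. Conditionally on the answers, the compression of $W$ to the orthogonal complements of the queried $u$'s and $v$'s has independent $\mathcal N(0,1/m)$ entries.

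**(F3) Hypercontractivity.** If $\deg p\le q$, then $\|p(W)\|_{L^4}\le3^{q/2}\|p(W)\|_{L^2}$. By Hölder's inequality, $\|p(W)\|_{L^2}\le3^q\|p(W)\|_{L^1}$.

**(F4) Matrix perturbation.** We have $\sum_l(s_l(A)-s_l(B))^2\le\|A-B\|_F^2$. For symmetric $A,B$ and a $C$-Lipschitz function $h$, we have $\|h(A)-h(B)\|_F\le C\|A-B\|_F$.

**(F5) Quadrature** (Szegő, 1975, §§3.4–3.41). The nodes $t_i$ and weights $w_i=\frac2{j+2}\sin^2\frac{i\pi}{j+2}$ integrate polynomials of degree at most $2j+1$ exactly against the semicircle law. There is a polynomial of degree at most $2j$ that dominates $\mathbf 1_{[t_2,\infty)}$ on $\mathbb R$ and equals it at every node. This is the Chebyshev–Markov–Stieltjes majorant.

### A.2 Non-convergence with matching moments

Put $q=2j+1$ and $\bar r=\lfloor\delta m\rfloor$. Since $\delta<\delta_j$, we can fix $\theta\in(t_1,2)$ and $\delta'$ with $\delta<\delta'<\mu((\theta^2,4])$. For a small constant $\varepsilon=\varepsilon(j,\delta)\in(0,1)$, let
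$$k=\lfloor\varepsilon m\rfloor,\qquad G=\varepsilon\operatorname{diag}(I_k,0).$$

Let $\mathcal A$ be the set of matrices with $s_{\bar r}>s_{\bar r+1}$ whose top $\bar r$ left singular vectors vanish on the first $k$ coordinates. The group $\mathcal G=O(m-k)^2$ acts by
$$M\mapsto\operatorname{diag}(I_k,O_1)\,M\operatorname{diag}(I_k,O_2)^\top.$$
It preserves both $\mathcal A$ and the law of $G+W$. Let $P_0$ project $\mathbb R^{2m}$ onto the first $k$ coordinates of each half.

**Lemma 1 (Low-degree invariants).** *Every $\mathcal G$-invariant polynomial of degree at most $q$ is a function of*
$$\operatorname{tr}\widehat M^i\quad\text{and}\quad P_0\widehat M^iP_0,\qquad1\le i\le q.\tag{2}$$

*Proof.* By the first fundamental theorem for orthogonal groups (Weyl, 1939), the invariants are spanned by complete contractions. These take a product of at most $q$ entries of $M$, pair up the row indices exceeding $k$, pair up the column indices exceeding $k$, and sum over each pair.

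A contraction factors into cycles and paths. A cycle is a multiple of $\operatorname{tr}((I-P_0)\widehat M)^i$. A path is an entry of $P_0\widehat M((I-P_0)\widehat M)^{i-1}P_0$. Expanding the factors $I-P_0$ expresses both through (2). ∎

**Lemma 2 (Prescribing power sums).** *There is $\zeta>0$ such that the following holds for all large $N$. If $|b_p-\int z^p\,d\mu|\le\zeta$ for $1\le p\le j$, then there are distinct positive $\lambda_1,\dots,\lambda_N$ with $N^{-1}\sum_l\lambda_l^p=b_p$ for these $p$. At least $\delta'N$ of them exceed $\theta^2$.*

*Proof.* Let $z_l$ be the $l/(N+1)$ quantile of $\mu$. For $a\in\mathbb R^j$, set
$$\lambda_l(a)=z_l\Big(1+\sum_{i=0}^{j-1}a_iz_l^i\Big),\qquad \Phi_N(a)=\Big(\frac1N\sum_l\lambda_l(a)^p\Big)_{p=1}^j.$$
For $a$ in a small fixed ball around zero, the map $z\mapsto z(1+\sum_ia_iz^i)$ is strictly increasing on $[0,4]$ and close to the identity. The $\lambda_l(a)$ are then distinct and positive, and for large $N$ at least $\delta'N$ exceed $\theta^2$.

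The polynomial maps $\Phi_N$ converge coefficientwise to a map $\Phi$ with
$$\Phi_p(0)=\int z^p\,d\mu,\qquad \partial_i\Phi_p(0)=p\int z^{p-1}z^i\,z\,d\mu.$$
Up to row scaling, this Jacobian is the Gram matrix of $1,\dots,z^{j-1}$ in $L^2(z\,d\mu)$, so it is invertible. The inverse function theorem therefore applies uniformly for large $N$. Hence the image of our ball under $\Phi_N$ contains a fixed neighborhood of $\Phi(0)$. ∎

**Lemma 3 (Disconnecting the signal).** *Let $\varepsilon$ be small enough and let $M=G+W$. With high probability, some $M'\in\mathcal A$ has the same quantities (2) as $M$.*

*Proof.* Let $U_0=V_0$ consist of the first $k$ coordinate vectors. For $0\le i<j$, let $U_{i+1}$ be an orthonormal basis for the component of $WV_i$ orthogonal to $U_0,\dots,U_i$. Define $V_{i+1}$ in the same way from $W^\top U_i$ and $V_0,\dots,V_i$.

By (F2), these components are conditionally Gaussian matrices with $k$ columns, so they have rank $k$ almost surely. Each $U_i^\top WV_i$ with $i\le j$ is conditionally a $k\times k$ Gaussian matrix.

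Put $\bar U=[U_0,\dots,U_j]$, $\bar V=[V_0,\dots,V_j]$ and $B=\bar U^\top M\bar V$. The matrix $B$ is block tridiagonal, and $G$ contributes only $\varepsilon I_k$ to its first block. By (F1), with high probability its diagonal blocks have norm at most $3\sqrt\varepsilon+\varepsilon$ and its off-diagonal blocks have norm at most $1+2\sqrt\varepsilon$. The norm of a block matrix is at most that of its matrix of block norms. Thus, for small $\varepsilon$,
$$\|B\|\le(1+2\sqrt\varepsilon)t_1+4\sqrt\varepsilon\le t_1+8\sqrt\varepsilon<\theta.$$

Let $N=m-(j+1)k$ and
$$b_p=\frac{\operatorname{tr}(MM^\top)^p-\operatorname{tr}(BB^\top)^p}{N}.$$
By (F1), with high probability $b_p=\int z^p\,d\mu+O_j(\varepsilon)$ for all $p\le j$. Take $\varepsilon$ small enough that Lemma 2 applies and $\delta'N\ge\delta m$. With the resulting $\lambda_l$ and orthonormal complements $\bar U_\perp,\bar V_\perp$, define
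$$M'=\bar UB\bar V^\top+\bar U_\perp\operatorname{diag}(\sqrt{\lambda_l})\bar V_\perp^\top.$$
The second summand has distinct singular values, and at least $\bar r$ of them exceed $\theta>\|B\|$. Its range is orthogonal to $U_0$. Hence $M'\in\mathcal A$.

The even traces in (2) agree by construction, and the odd ones vanish. Now let $\mathcal K=\operatorname{range}\bar U\oplus\operatorname{range}\bar V$. This space contains the range of $\widehat M^aP_0$ for $a\le j$. It is invariant under $\widehat M'$, which acts on it as the compression of $\widehat M$. Consequently $(\widehat M')^aP_0=\widehat M^aP_0$ for $a\le j$, and
$$P_0(\widehat M')^{a+b+1}P_0=P_0\widehat M^{a+b+1}P_0\qquad(0\le a,b\le j).$$
This covers every power from $1$ to $q$. ∎

**Lemma 4 (Exact moment matching).** *For large $m$, some finitely supported random matrix $M^*\in\mathcal A$ has the same moments as $M=G+W$ up to order $q$.*

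*Proof.* Let $\Psi$ list all monomials of degree at most $q$. By Carathéodory's theorem, it suffices to show that $\mathbb E\Psi(M)\in\operatorname{conv}\Psi(\mathcal A)$.

Suppose not. In finite dimensions, a point outside a nonempty convex set can be properly separated from it, even if the set is not closed. This gives a polynomial $p$ of degree at most $q$ with $p\ge0$ on $\mathcal A$ and $\mathbb Ep(M)\le0$. Properness means that $p|_{\mathcal A}\equiv0$ and $\mathbb Ep(M)=0$ do not both hold.

Let $\bar p$ be the average of $p$ over $\mathcal G$. Then $\bar p\ge0$ on $\mathcal A$ and $\mathbb E\bar p(M)=\mathbb Ep(M)\le0$. By Lemmas 1 and 3, $\bar p(M)\ge0$ outside an event of probability $\beta_m\to0$, and this event does not depend on $p$. By Cauchy–Schwarz and (F3),
$$\mathbb E|\bar p(M)|\le2\,\mathbb E[\bar p(M)_-]\le2\sqrt{\beta_m}\,\|\bar p(M)\|_{L^2}\le2\cdot3^q\sqrt{\beta_m}\;\mathbb E|\bar p(M)|.$$
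For large $m$ this forces $\bar p\equiv0$, so $\mathbb Ep(M)=0$. On each orbit in $\mathcal A$, the polynomial $p$ is continuous and nonnegative with average zero. Hence it vanishes on $\mathcal A$, contradicting properness. ∎

**Proof of Theorem 1.** Let $\nu=\sigma/\sqrt m$ and $E=\nu(M^*-G)$. This noise is $q$-Gaussian, so it has mean zero and $\mathbb E\|E\|_F^2=\sigma^2$. Set
$$f(X)=\tfrac L2\|U_0^\top X\|_F^2,\qquad X^0=\nu G/L,$$
with sample loss $f(X)+\langle E,X\rangle$.

While the first $k$ rows of $X$ keep their initial values, we have $\nabla f(X)=\nu G$. The stochastic gradient is then $\nu M^*\in\mathcal A$. For $r\le\bar r$, the selected subspace is orthogonal to the first $k$ coordinates, so no subspace update changes those rows. By induction, for all $t$,
$$\|\nabla f(X^t)\|_F^2=\nu^2\varepsilon^2k\ge\varepsilon^3\sigma^2/2.\qquad∎$$

### A.3 From capture to convergence

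**Proof of Proposition 1.** Condition on the start of a period and relabel it as time $0$. Put
$$G=\nabla f(X^0),\qquad a=\mathbb E\|\Pi G\|_F^2\ge\gamma\|G\|_F^2,\qquad b=-\mathbb E\langle\Pi G,E^0\rangle,$$
$$V=\sum_{s<\tau}\mathbb E\|\Pi E^s\|_F^2,\qquad D^2=\max_{t\le\tau}\mathbb E\|X^t-X^0\|_F^2.$$
For $s\ge1$, the term $\Pi E^s$ is centered given the past, so the noise terms are orthogonal in $L^2$. Minkowski's inequality gives $D\le\eta\tau(\sqrt a+LD)+\eta\sqrt V$. Since $\eta\tau L=1/16$, it follows that $D^2\le3\eta^2(\tau^2a+V)$. By smoothness and Young's inequality,
$$\begin{aligned}\mathbb Ef(X^\tau)-f(X^0)&\le-\eta\tau a+\eta\tau\sqrt a\,LD+\eta b+\tfrac L2D^2\\&\le-\tfrac78\eta\tau a+\tfrac58LD^2+\eta b\\&\le-\tfrac34\eta\tau a+2L\eta^2V+\eta b.\end{aligned}$$
In general, $V\le\tau\sigma^2$ and $b\le\sigma\sqrt a\le\tau a/2+\sigma^2/(2\tau)$. Summing over periods bounds $\gamma$ times the average squared gradient by
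$$\frac{64L\Delta\tau}{T}+\frac{\sigma^2}{2\tau}+\frac{2\sigma^2}{\tau^2}.$$
This proves the first claim.

For isotropic noise and $\tau\ge m/r$, we have $V\le(1+\tau r/m)\sigma^2\le2\tau(r/m)\sigma^2$. The convex function $\psi(M)=\frac12\sum_{l\le r}s_l(M)^2$ has subgradient $\Pi(M)M$. Since $E^0$ and $-E^0$ have the same law,
$$a-b=\mathbb E\langle\Pi(G+E^0),G\rangle\ge\mathbb E\Big[\frac{\psi(E^0+G)+\psi(E^0-G)}2-\psi(E^0)\Big]\ge0.$$
Thus $b\le a\le\tau a/2$, because $\tau\ge2$. The same summation proves the second claim. ∎

### A.4 Convergence with matching moments

If $\nu=0$, there is no noise and the capture is $r/m$. Otherwise we rescale so that $\nu=1$.

Let $j$ be the least integer with $(j+2)^3>40\pi^2/\delta$. Then $j\ge6$ and $4j+2\le30\delta^{-1/3}\le q$. Fix $t_2<\theta<\theta'<t_1$. Let $h$ equal $0$ on $[0,\theta]$, equal $1$ on $[\theta',\infty)$, and be linear in between. All constants and lower bounds on $m$ in this subsection depend only on $\delta$.

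**Lemma 5 (Few large noise singular values).** *Let $\mathcal E$ be the event that $\|E\|_F^2\le4m$ and fewer than $r/2$ singular values of $E$ are at least $t_2$. Then $\mathbb P(\mathcal E)\to1$, uniformly over the noise law.*

*Proof.* Let $R$ be the majorant in (F5). The number of singular values in question is at most $\operatorname{tr}R(\widehat E)$. This is a polynomial of degree at most $2j$, so its mean and variance are those for $W$. By (F1) and (F5),
$$\frac1m\operatorname{tr}R(\widehat E)\xrightarrow{L^2}2(w_1+w_2)\le\frac{20\pi^2}{(j+2)^3}<\frac\delta2.$$
In the same way, $\|E\|_F^2/m\to1$ in $L^2$. ∎

**Lemma 6 (Every direction reaches the edge).** *There is $c_1>0$ such that, for large $m$, all $\|G\|\le6$ and all unit vectors $x$,*
$$\mathbb E\,\big|h(|G+E|)x\big|^2\ge c_1.$$

*Proof.* Let $\rho_M$ be the spectral measure of $\widehat M$ at the vector $(x,0)$. Then $|h(|M|)x|^2\ge\rho_M((\theta',\infty))$. Fix $\varepsilon>0$ with $(1-\varepsilon)t_1\ge\theta'+2\varepsilon$.

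First take $M=G+W$, and run $j$ Lanczos steps on $\widehat M$ from $(x,0)$. The Lanczos vectors alternate between the two halves of $\mathbb R^{2m}$. The resulting Jacobi matrix therefore has zero diagonal. Call its off-diagonal entries $a_1,\dots,a_j$.

By (F2), each $a_i$ is conditionally the length of a fixed vector plus an $\mathcal N(0,I/m)$ vector of dimension at least $m-j$. A noncentral $\chi^2$ variable stochastically dominates the central one. Also $a_i\le\|M\|$. Hence all $a_i$ lie in $[1-\varepsilon,9]$ with high probability, uniformly in $G$ and $x$.

On this event, the Jacobi matrix has top eigenvalue at least $(1-\varepsilon)t_1$. Use its top unit eigenvector as coefficients for the orthonormal polynomials $p_0,\dots,p_j$ of $\rho_M$. This gives a polynomial $\kappa$ of degree at most $j$ with
$$\int(t-\theta')\kappa(t)^2\,d\rho_M\ge2\varepsilon.$$
The recurrence $a_{i+1}p_{i+1}=tp_i-a_ip_{i-1}$ bounds the coefficients of $\kappa$ by a constant.

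The moment $\int t^i\,d\rho_M$ has gradient in $W$ of Frobenius norm at most $i\|M\|^{i-1}$. By the Gaussian Poincaré inequality, its variance is $O(1/m)$. So there is an outcome in the above event for which all moments of order at most $2j+1$ are within $m^{-1/4}$ of their means. Fix the polynomial $\kappa$ of that one outcome, and put $F(t)=(t-\theta')\kappa(t)^2$. For large $m$,
$$\mathbb E\int F\,d\rho_{G+W}\ge\varepsilon,\qquad\mathbb E\int F^2\,d\rho_{G+W}\le C.$$
Both integrals are polynomials of degree at most $4j+2$ in the noise, so both bounds hold with $E$ in place of $W$. Since $F\le0$ on $(-\infty,\theta']$, Cauchy–Schwarz gives $\mathbb E\rho_{G+E}((\theta',\infty))\ge\varepsilon^2/C$. ∎

**Lemma 7 (Arbitrary signals).** *There is $c_2>0$ such that, for large $m$ and every $G$, the matrix $H=h(|G+E|)$ satisfies $\mathbb E\|HG\|_F^2\ge c_2\|G\|_F^2$.*

*Proof.* Split the SVD as $G=G_1+G_2$, where $G_2$ contains the singular values above $6$. Put $M=G+E$ and
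$$N^2=\mathbb E\|HG\|_F^2=\mathbb E\|HG_1\|_F^2+\mathbb E\|HG_2\|_F^2.$$
If $Gy=gx$ is a singular pair with $g>6$, then
$$g(I-H)x=(I-H)My-(I-H)Ey.$$
Here $\|(I-H)M\|\le2$ and $\mathbb E|Ey|\le1$. Therefore $\mathbb E|(I-H)x|\le1/2$, and so $\mathbb E|Hx|^2\ge1/4$. Summing over these pairs gives $\|G_2\|_F\le2N$.

Let $H_1=h(|G_1+E|)$. Applying (F4) to the dilations and the function $t\mapsto h(|t|)$ gives
$$\|H-H_1\|_F\le\frac{\sqrt2\,\|G_2\|_F}{\theta'-\theta}.$$
Now apply Lemma 6 to $G_1$ and each of its left singular vectors:
$$\sqrt{c_1}\,\|G_1\|_F\le(\mathbb E\|H_1G_1\|_F^2)^{1/2}\le N+\frac{6\sqrt2}{\theta'-\theta}\|G_2\|_F.$$
Thus $\|G_1\|_F$ and $\|G_2\|_F$ are both at most a constant times $N$. ∎

**Proof of Theorem 2.** Let $M=G+E$, $\Pi=\Pi(M)$ and $s=s_{r+1}(M)$. We claim that $\|\Pi G\|_F\ge c_3\|HG\|_F$ on $\mathcal E$, for a constant $c_3\in(0,1]$.

If $s\le\theta$, then $H^2\preceq\Pi$ and the claim follows.

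If $s>\theta$, then $\Pi M$ has $r$ singular values at least $s$, while $\Pi E$ has fewer than $r/2$ that are at least $t_2$. By (F4) and the triangle inequality,
$$\|\Pi G\|_F\ge\sqrt{r/2}\,(s-t_2),\qquad\|(I-\Pi)G\|_F\le\sqrt m\,(s+2).$$
The ratio of these two bounds is at least $\sqrt{\delta/2}\,(\theta-t_2)/4$. Hence $\|\Pi G\|_F\ge c_3\|G\|_F\ge c_3\|HG\|_F$, as claimed.

By Lemmas 5 and 7, for large $m$,
$$\mathbb E\|\Pi G\|_F^2\ge c_3^2\big(c_2-\mathbb P(\mathcal E^c)\big)\|G\|_F^2\ge\tfrac12c_2c_3^2\|G\|_F^2.\qquad∎$$

### A.5 Isotropic noise

Let $\varphi(M)=\sum_{l\le r}s_l(M)$. If $U,V$ are the top $r$ left and right singular frames of $M$, then $K=UV^\top$ is a subgradient of the convex function $\varphi$ at $M$.

For part (a), isotropy lets us write $E=SJ$ in law. Here $J$ is Haar orthogonal, and $S\succeq0$ is independent of $J$ with a law invariant under orthogonal conjugation. Indeed, $O_1\Sigma O_2=(O_1\Sigma O_1^\top)(O_1O_2)$ for independent Haar matrices $O_1,O_2$.

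Put $Z=GJ^\top$ and $M=(G+E)J^\top=S+Z$. Let $U,V,K$ and $s_l$ refer to this $M$, and define
$$A=\tfrac12(Z+Z^\top),\qquad\Lambda=A_+,\qquad\lambda=\|\Lambda\|_F,\qquad Q^2=\|Z^\top U\|_F^2+\|ZV\|_F^2,$$
where $A_+$ is the positive part of $A$.

The top frames of $G+E$ are $U$ and $J^\top V$. We may take $G$ diagonal, and then $G+E$ has the law of its transpose. Therefore
$$\mathbb EQ^2=2\,\mathbb E\|\Pi(G+E)G\|_F^2.\tag{3}$$

**Lemma 8 (Comparing the two frames).** *For every outcome,*
$$\|ZU\|_F,\ \|Z^\top V\|_F\le3Q,\qquad\|\Lambda U\|_F,\ \|\Lambda V\|_F\le2Q,$$
$$\lambda^2\operatorname{tr}K\ge r\lambda^2-\sqrt{2mr}\,\lambda Q-24rQ^2.$$

*Proof.* Let $D=U-V$, with columns $d_l$. Subtracting the two singular vector equations gives $(s_lI+S)d_l=Zv_l-Z^\top u_l$. Since $S\succeq0$,
$$\sum_{l\le r}\big(s_l^2|d_l|^2+|Sd_l|^2\big)\le2Q^2.\tag{4}$$
Write $\Pi=UU^\top$ and $\Pi^\perp=I-\Pi$. As $Z=M-S$ and $\|\Pi^\perp M\|\le s_l$ for $l\le r$, we have $|\Pi^\perp Zd_l|\le s_l|d_l|+|Sd_l|$. By (4), $\|\Pi^\perp ZD\|_F\le2Q$.

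Now $ZU=(\Pi ZU+\Pi^\perp ZV)+\Pi^\perp ZD$, and the bracket has Frobenius norm at most $Q$. Thus $\|ZU\|_F\le3Q$. Transposing gives $\|Z^\top V\|_F\le3Q$. It follows that $\|AU\|_F,\|AV\|_F\le2Q$. The same bounds hold for $\Lambda$ because $\Lambda^2\preceq A^2$.

Using $S\succeq0$ and $\Lambda A=\Lambda^2$,
$$\begin{aligned}s_{r+1}\sqrt m\,\lambda&\ge\langle\Pi^\perp\Lambda\Pi^\perp,M\rangle\ge\langle\Pi^\perp\Lambda\Pi^\perp,A\rangle\\&=\lambda^2-2\|\Lambda U\|_F^2+\langle U^\top\Lambda U,U^\top AU\rangle\ge\lambda^2-12Q^2.\end{aligned}$$
Multiply by $r-\operatorname{tr}K=\frac12\|D\|_F^2\le2r$. Since $|d_l|\le2$, inequality (4) gives
$$\tfrac12s_{r+1}\|D\|_F^2\le\sum_{l\le r}s_l|d_l|\le\sqrt{2r}\,Q.$$
This proves the last claim. ∎

**Lemma 9 (Second variation).** *We have*
$$\mathbb E[\lambda^2\operatorname{tr}K]\le\mathbb E\Big[\operatorname{tr}\Lambda\,\langle K,Z\rangle-\operatorname{tr}Z\,\langle K,\Lambda\rangle+\tfrac{m-2}2\langle K,\Lambda Z+Z\Lambda\rangle+\langle K,\Lambda Z^\top+Z^\top\Lambda\rangle\Big].$$

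*Proof.* Condition on $Z$ and let $\bar K=\mathbb E[K\mid Z]$. For orthogonal $O$, the variables $\varphi(S+OZO^\top)$ and $\varphi(S+Z)$ have the same conditional mean. The subgradient inequality gives $\langle\bar K,OZO^\top-Z\rangle\le0$. Taking $O=e^{tY}$ with $Y$ antisymmetric, the second derivative at $t=0$ satisfies
$$\langle\bar K,\;Y^2Z+ZY^2-2YZY\rangle\le0.$$
Sum this over $Y=xz^\top-zx^\top$, where $x$ runs over the columns of $\Lambda^{1/2}$ and $z$ over an orthonormal basis. Direct expansion gives
$$\sum Y^2=-(\operatorname{tr}\Lambda)I-(m-2)\Lambda,$$
$$\sum YZY=\Lambda Z^\top+Z^\top\Lambda-(\operatorname{tr}Z)\Lambda-\operatorname{tr}(\Lambda Z)I.$$
Since $\operatorname{tr}(\Lambda Z)=\lambda^2$, the claim follows after averaging over $Z$. ∎

**Proof of Theorem 3(a).** By Lemma 8, the four terms on the right of Lemma 9 are at most
$$\sqrt{mr}\,\lambda Q,\qquad2\sqrt r\,|\operatorname{tr}Z|\,Q,\qquad\tfrac32(m-2)Q^2,\qquad12Q^2.$$
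Combining these with the last bound of Lemma 8 and $r\le m-1$ yields
$$r\,\mathbb E\lambda^2\le(1+\sqrt2)\sqrt{mr}\;\mathbb E[\lambda Q]+2\sqrt r\;\mathbb E[|\operatorname{tr}Z|\,Q]+26m\,\mathbb EQ^2.\tag{5}$$

The entries of $J$ are uncorrelated with variance $1/m$, so $\mathbb E(\operatorname{tr}Z)^2=\mathbb E\operatorname{tr}(Z^2)=\|G\|_F^2/m$. By the symmetry $J\mapsto-J$,
$$\mathbb E\lambda^2=\tfrac12\mathbb E\|A\|_F^2\ge\|G\|_F^2/4.$$
Let $\alpha^2=(r/m)\mathbb E\lambda^2$ and $\beta^2=\mathbb EQ^2$. Dividing (5) by $m\ge2$ and applying Cauchy–Schwarz gives
$$\alpha^2\le(1+\sqrt2+4/m)\alpha\beta+26\beta^2\le4.5\,\alpha\beta+26\beta^2.$$
Hence $\alpha\le8\beta$, so $\beta^2\ge r\|G\|_F^2/(256m)$. Equation (3) completes the proof. ∎

**Proof of Theorem 3(b).** Let $K$ and $K_0$ be the subgradients $UV^\top$ at $G+E$ and at $E$. Then
$$\sqrt r\,\|\Pi(G+E)G\|_F\ge\langle K,G\rangle\ge\varphi(G+E)-\varphi(E)\ge\langle K_0,G\rangle.$$
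The matrix $K_0$ is isotropic with $\|K_0\|_F^2=r$. Therefore $\mathbb E\langle K_0,G\rangle_+^2=r\|G\|_F^2/(2mn)$, and the claim follows. ∎

**Proof of Theorem 3(c).** Let $G=e_1e_1^\top$ and $E=\nu O_1O_2^\top$, where $O_1,O_2$ are independent uniform orthonormal $(r+1)$-frames in $\mathbb R^m$ and $\mathbb R^n$. Put $a=O_1^\top e_1$ and $b=O_2^\top e_1$. Then $M=G+E$ satisfies
$$\nu^{-2}MM^\top=O_1O_1^\top+\nu^{-1}\big(e_1b^\top O_1^\top+O_1be_1^\top\big)+O(\nu^{-2}).$$
The first-order term, compressed to the range of $O_1$, is $ab^\top+ba^\top$. Almost surely its smallest eigenvalue is simple, with unit eigenvector $w$ proportional to $a/|a|-b/|b|$.

First-order perturbation theory gives $\Pi(M)\to O_1(I-ww^\top)O_1^\top$ as $\nu\to\infty$. Hence
$$\|\Pi(M)G\|_F^2\to|a|^2-(a^\top w)^2=\frac{|a|^2}2\Big(1+\frac{a^\top b}{|a||b|}\Big).$$
The limit has mean $(r+1)/(2m)$. Bounded convergence gives the claim for large $\nu$. ∎

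### A.6 The Gaussian leading property

**Proof of Theorem 4.** By continuity, we may assume that $G$ has distinct positive singular values. Let $B_t$ be a standard $m\times n$ Brownian motion. Let $\lambda_1>\dots>\lambda_m$ and $u_1,\dots,u_m$ be the eigenvalues and eigenvectors of $(G+B_t)(G+B_t)^\top$. Put
$$c_{il}=\frac{\lambda_i+\lambda_l}{(\lambda_i-\lambda_l)^2}.$$

We use the following description of this process (Bru, 1989; Graczyk and Małecki, 2013). The eigenvalues never collide, and
$$d\lambda_i=2\sqrt{\lambda_i}\,d\beta_i+\Big(n+\sum_{l\ne i}\frac{\lambda_i+\lambda_l}{\lambda_i-\lambda_l}\Big)dt,$$
$$du_i=\sum_{l\ne i}\frac{\sqrt{\lambda_i+\lambda_l}}{\lambda_i-\lambda_l}\,u_l\,d\beta_{il}-\frac12\sum_{l\ne i}c_{il}\,u_i\,dt.$$
Here the $\beta_i$ and $\beta_{il}=\beta_{li}$ are independent Brownian motions. The eigenvalue system has a unique strong solution, so the eigenvalue path is independent of the $\beta_{il}$.

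Condition on this path and let $y_i(t)=\mathbb E[\,|P_ku_i(t)|^2\mid\lambda\,]$. The rates $c_{il}$ are continuous in time. Itô's formula gives the eigenvector moment flow
$$y_i'=\sum_{l\ne i}c_{il}(y_l-y_i),\qquad y_i(0)=\mathbf 1_{i\le k}.$$
The differences $d_i=y_i-y_{i+1}$ therefore solve a linear system $d_i'=\sum_pa_{ip}d_p$, with off-diagonal coefficients
$$a_{ip}=\sum_{l\le p}(c_{il}-c_{i+1,l})\quad(p<i),\qquad a_{ip}=\sum_{l>p}(c_{i+1,l}-c_{il})\quad(p>i).$$
For $z\ge0$, the function $x\mapsto(x+z)/(x-z)^2$ increases on $[0,z)$ and decreases on $(z,\infty)$. All these coefficients are thus nonnegative, and the system preserves the nonnegative orthant.

Since $d(0)\ge0$, we obtain $y_1(t)\ge\dots\ge y_m(t)$ for all $t$. As $\sum_iy_i=k$, it follows that $\sum_{i\le r}y_i\ge kr/m$. Taking $t=\nu^2/m$ and averaging over the eigenvalue path proves (1). ∎
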